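\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\Col}{\mathsf{Col}}
\DeclareMathOperator{\Sigmoid}{Sigmoid}
\DeclareMathOperator{\Softplus}{Softplus}

\title{What do smooth GNNs express uniformly?\\ An exact logical characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
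The first-order queries that Graph Neural Networks (GNNs) with ReLU activations express uniformly are those of the logic GC2. Khalife and Tonelli-Cueto found a GC2 query that sigmoid and $\tanh$ GNNs miss, which raises the question of what logic replaces GC2 for smooth networks. We prove that a first-order query is decided on all graphs by some GNN with bounded embeddings and analytic, o-minimal combination functions if and only if it is definable in \emph{capped modal logic}. This is a three-valued variant of GC2 in which every counting quantifier gives up beyond a fixed cap. The same logic characterizes GNNs with polynomial activations, and it is decidable whether a GC2 query belongs to it. On directed graphs boundedness is unnecessary and the logic is exactly that of softplus GNNs, which lie strictly between $\tanh$ and ReLU GNNs. Finally, outside first-order logic, $\tanh$ GNNs uniformly express a query of undirected graphs that no ReLU GNN expresses, so the two models are incomparable.
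\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) has a fixed number of parameters but runs on graphs of every size. It is therefore natural to ask which vertex queries a single GNN answers correctly on all graphs, that is, \emph{uniformly}. The reference result is due to \citet{barcelo}: with sum aggregation and (clipped) ReLU activations, the first-order queries of this kind are those of graded modal logic, or GC2. Such a theorem tells us, for each first-order query, whether suitable weights exist. Surveys of the resulting theory are given by \citet{grohe} and \citet{survey}.

The ReLU construction needs a neuron that is exactly zero on a half-line, and \citet{grohe} asked whether the sigmoid or $\tanh$ could be used instead. \citet{ktc} answered in the negative. They showed that GNNs with a bounded Pfaffian activation that converges superpolynomially do not uniformly express ``every neighbor has degree at least two''. They also showed that, for the sigmoid and $\tanh$, size $O(\log\log\Delta)$ suffices for any fixed GC2 query on graphs of degree at most $\Delta$. For polynomial activations, \citet{khalife} isolated an expressible fragment RGC2, with no matching upper bound. These results do not say which GC2 queries survive when ReLU is replaced by a smooth function.

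Exact characterizations are known for other variations of the model. Eventually constant activations correspond to modal logics with Presburger quantifiers \citep{benedikt}, and they are weaker than ReLU on Boolean queries \citep{boolean}. Closest in spirit to our work, \citet{mean} proved that continuous GNNs with \emph{mean} aggregation and a threshold classifier capture alternation-free modal logic on directed graphs, relative to monadic second-order logic. Their argument uses the fact that a few extra neighbors barely move a mean. A sum has no such property. For smooth activations, \citet{schanuel} suggest a contrast: the sigmoid may be better than ReLU at distinguishing vertices, while ReLU can be better at classifying them with a margin.

\textbf{Main contributions.} We determine the first-order expressive power of the class of analytic, o-minimal GNNs with sum aggregation and bounded embeddings. The class covers every bounded Pfaffian activation, and also GELU, SiLU, softplus and multiplicative gates when each iteration ends with layer normalization. The answer is an explicit logic, capped modal logic (CML). It does not depend on whether a margin is required, and it is also the exact logic of polynomial GNNs. On directed graphs it is the exact logic of softplus GNNs, and no analytic o-minimal activation does better. For the sigmoid and $\tanh$ alone, CML is an upper bound that is exact up to modal depth two, and on directed graphs it is strict at depth three. Lastly, sigmoid GNNs can verify the equation $m=2^r$ with a margin, which ReLU GNNs cannot do.

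Section~\ref{sec:prelim} defines the networks and the logics, and Section~\ref{sec:statements} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} explain the two directions of the characterization, and Section~\ref{sec:discussion} lists what remains open. The appendices contain the full proofs.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $\N=\{0,1,\ldots\}$, $\N_{\ge K}=\{K,K+1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Graphs are finite and simple, and each vertex has one color from a fixed set $[\ell]$. They are undirected unless we say otherwise. The set of neighbors of $v$ is $N(v)$; in a directed graph, neighbor means out-neighbor. A \emph{tree} is a finite rooted colored tree, taken up to isomorphism, with edges pointing away from the root in the directed setting. The \emph{children} of a tree are the subtrees at the children of its root, and they form a multiset. The set of trees of height at most $h$ is $\Tr_h$.

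\begin{definition}[GNN]
A \emph{GNN with $T$ iterations} is a sequence of \emph{combination functions} $\comb_t:\R^{D_t}\times\R^{D_t}\to\R^{D_{t+1}}$, for $0\le t<T$, with $D_0=\ell$. The embedding $\xi^0(v)$ is the indicator vector of the color of $v$, and
\[
\xi^{t+1}(v)=\comb_t\Big(\xi^t(v),\sum_{w\in N(v)}\xi^t(w)\Big).
\]
The GNN has \emph{bounded embeddings} if $\|\xi^t(v)\|$ is bounded over all $t$, all graphs and all vertices. It has \emph{activation $\sigma$} if each $\comb_t$ is a neural network $A_k\circ\sigma\circ\cdots\circ A_1\circ\sigma\circ A_0$, with $k\ge1$, real affine maps $A_i$, and $\sigma$ applied coordinatewise. It is a \emph{product-$\tanh$ GNN} if each $\comb_t$ is an expression built from affine maps, products and $\tanh$.
\end{definition}

We use $\Sigmoid(x)=1/(1+e^{-x})$ and $\Softplus(x)=\ln(1+e^x)$. Since $\tanh x=2\Sigmoid(2x)-1$, the activations $\tanh$ and $\Sigmoid$ give the same GNNs.

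An expansion of the real field is \emph{o-minimal} if every subset of $\R$ that is first-order definable in it, with parameters, is a finite union of points and intervals \citep{dries}. By \citet{wilkie}, there is such an expansion in which all Pfaffian functions $\R^n\to\R$ are definable. We fix any one, and \emph{definable} refers to it.

\begin{definition}[Tame GNN]
A map $\R^n\to\R^m$ is \emph{tame} if it is real analytic and definable. A GNN is tame if its combination functions are.
\end{definition}

\begin{example}
Polynomials, $\exp$, $\tanh$, $\arctan$, $\operatorname{erf}$, softplus, GELU and SiLU are tame. So is layer normalization with a positive regularizing constant. Sums, products, compositions and partial derivatives of tame maps are tame. The embeddings are bounded if the activation is bounded, or if every combination function ends with layer normalization.
\end{example}

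\begin{definition}[GC2]
GC2 formulas are built from $\top$ and the color tests $\Col_i(x)$ using $\lnot$, $\land$ and the quantifiers $\exists^{\ge j}y\,(E(x,y)\land\phi(y))$. The \emph{modal depth} is the nesting depth of these quantifiers.
\end{definition}

The \emph{unravelling} $U_d(v,G)\in\Tr_d$ is the tree of walks of length at most $d$ that start at $v$ and never immediately reverse a step. A walk has the color of its endpoint. In the directed setting we take all directed walks.

\begin{definition}[Capped modal logic]\label{def:cml}
\emph{Capped formulas} are given by the grammar
\[
\psi::=\top\ \mid\ \Col_i\ \mid\ \lnot\psi\ \mid\ \psi\land\psi\ \mid\ \Diamond^j_s\psi\qquad(j,s\in\N,\ 1\le j\le s).
\]
On a tree, a capped formula is \emph{true}, \emph{false} or \emph{unknown}.
\begin{itemize}[leftmargin=*]
\item $\top$ is true. $\Col_i$ is true if the root has color $i$, and false otherwise.
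\item $\lnot\psi$ is true if $\psi$ is false, and false if $\psi$ is true.
\item $\psi\land\psi'$ is true if both conjuncts are true, and false if at least one is false.
\item $\Diamond^j_s\psi$ is true if $\psi$ is true on at least $j$ children and non-false on at most $s$ children. It is false if $\psi$ is non-false on fewer than $j$ children.
\end{itemize}
In all other cases the value is unknown. Disjunction is defined by De Morgan's law. The value of $\psi$ at a vertex $v$ of $G$ is its value on $U_d(v,G)$, for any $d$ at least the nesting depth of diamonds in $\psi$. A \emph{CML query} is an ordinary Boolean combination of statements ``$\psi$ is true at $v$'' and ``$\psi$ is false at $v$''.
\end{definition}

The connectives are the strong connectives of \citet{kleene}, which also underlie three-valued model checking \citep{bruns}. The new ingredient is the cap $s$. If it were infinite, the value unknown would never occur and we would have the usual counting quantifier on the unravelling.

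\begin{example}\label{ex:cml}
The formula $\Diamond^6_6\Diamond^1_1\top$ is false exactly when at most five neighbors have degree at least two. The formula $\Diamond^1_1\cdots\Diamond^1_1\Col_i$, with $k$ diamonds, is non-false exactly when some non-reversing walk of length $k$ ends in color $i$. The formula $\Diamond^1_1\lnot\Diamond^1_{\Delta-1}\top$ is false exactly when every neighbor has degree between $2$ and $\Delta$.
\end{example}

\section{Statement of the contributions}\label{sec:statements}

We use the usual notion of expressivity, which asks for a margin, and a weaker notion that does not.

\begin{definition}
Let $Q$ be a query, with values $Q(v,G)\in\{0,1\}$. A GNN with $D_T=1$ \emph{expresses $Q$ uniformly} if there is $\epsilon<1/2$ such that, on all graphs, $\xi^T(v)\ge1-\epsilon$ when $Q(v,G)=1$ and $\xi^T(v)\le\epsilon$ when $Q(v,G)=0$. A GNN \emph{decides $Q$} if there is a definable \emph{accepting set} in $\R^{D_T}$ that, on all graphs, contains $\xi^T(v)$ exactly when $Q(v,G)=1$.
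\end{definition}

Our point of comparison is the following theorem.

\begin{theorem}[\citealp{barcelo,grohe}]\label{thm:barcelo}
Every GC2 query is expressed uniformly by a GNN with activation ReLU, on undirected and on directed graphs. Every first-order query expressed uniformly by a GNN is a GC2 query.
\end{theorem}

\subsection{The Logic of Tame GNNs}

\begin{theorem}\label{thm:main}
For a first-order query $Q$ on undirected graphs, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $Q$ is a CML query.
\item Some tame GNN with bounded embeddings decides $Q$.
\item Some product-$\tanh$ GNN with bounded embeddings expresses $Q$ uniformly.
\item Some GNN with polynomial combination functions decides $Q$.
\item For every polynomial $\sigma$ of degree at least two, some GNN with activation $\sigma$ expresses $Q$ uniformly.
\end{enumerate}
There is an algorithm that takes a GC2 formula and determines whether these conditions hold.
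\end{theorem}

CML queries are clearly first-order, so by the two theorems CML is a fragment of GC2. It is a proper one.

\begin{corollary}\label{cor:examples}
Let $k\ge1$. No tame GNN with bounded embeddings decides any of the queries ``every neighbor has degree at least two'', ``some neighbor has degree exactly $k$'' and ``at most $k$ neighbors have degree one''.
\end{corollary}

The first query is that of \citet{ktc}. Thus neither superpolynomial convergence nor the margin is needed for their conclusion. By Example~\ref{ex:cml}, the query becomes expressible once it also imposes a fixed upper bound on the degrees of the neighbors.

\begin{remark}\label{rem:bounded}
Boundedness cannot be dropped from (b). Let each vertex $u$ compute $S(u)=\sum_{w\in N(u)}\deg w$ and send $1-\tanh\big(S(u)(\deg u-1)\big)$. A vertex of degree $m$ receives $1$ from each neighbor of degree one. From its other neighbors it receives a non-negative total of at most $2me^{-2m}<1/3$. This decides the first query of Corollary~\ref{cor:examples}.
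\end{remark}

On directed graphs a vertex cannot send its degree to its neighbors in this way. The upper bound then holds for all tame GNNs, and a standard activation attains it.

\begin{theorem}\label{thm:directed}
For a first-order query $Q$ on directed graphs, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $Q$ is a CML query.
\item Some tame GNN decides $Q$.
\item Some GNN with activation $\Softplus$ expresses $Q$ uniformly.
\end{enumerate}
\end{theorem}

\subsection{The Place of the Sigmoid and the Hyperbolic Tangent}

\begin{theorem}\label{thm:tanh}
Let $\sigma\in\{\Sigmoid,\tanh\}$.
\begin{enumerate}[label=(\roman*)]
\item On undirected graphs, a GC2 query of modal depth at most two is expressed uniformly by a GNN with activation $\sigma$ if and only if it is a CML query.
\item On directed graphs, no GNN with activation $\sigma$ decides the CML query ``$\Diamond^1_1\Diamond^3_3\Diamond^1_1\top$ is false''. This query says that every neighbor has at most two neighbors that are not sinks.
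\item On undirected graphs with colors red and blue, let $Q_{\exp}(v)$ say that all neighbors of $v$ have degree one and that $\deg v=2^r$, where $r$ is the number of red neighbors of $v$. Some GNN with activation $\sigma$ expresses $Q_{\exp}$ uniformly. No GNN with semialgebraic combination functions does, and in particular no GNN with activation ReLU.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hierarchy}
For first-order queries on directed graphs, uniform expressivity increases strictly from $\tanh$ to softplus and from softplus to ReLU. For arbitrary queries on undirected graphs with two colors, $\tanh$ and ReLU are incomparable.
\end{corollary}

\section{Tame GNNs: the upper bound}\label{sec:upper}

We first show that a first-order query decided by a tame GNN with bounded embeddings is invariant under a certain operation on trees. We then show that this invariance forces the query into CML. The details are in Appendix~\ref{app:upper}.

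Fix $K\ge1$. The \emph{$0$-type} of a tree in $\Tr_0$ is its color. The \emph{$(h+1)$-type} of a tree in $\Tr_{h+1}$ records the color of its root and, for each $h$-type, the minimum of $K$ and the number of children of that type. There are finitely many $h$-types for each $h$. A pair $(d,K)$ with $d\ge1$ is \emph{admissible} for $Q$ if $Q(v,G)$ depends only on the $d$-type of $U_d(v,G)$. It stays admissible when $K$ increases. For $a\in\Tr_d$ we write $Q(a)$ for the value at the root.

\begin{lemma}\label{lem:admissible}
Let $Q$ be first-order, of quantifier rank at most $K$. If $Q$ is decided by a GNN with at most $d$ iterations, or is a GC2 query of modal depth at most $d$, then $(d,K)$ is admissible for $Q$.
\end{lemma}

A tame identity that holds for all large numbers of children also holds for small and even negative numbers. The next definition collects the trees that are reached from a type in this way.

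\begin{definition}[Envelope]\label{def:envelope}
The \emph{envelope} $Z_\tau$ of a $0$-type $\tau$ consists of its only tree. Let $\tau$ be an $(h+1)$-type. Call an $h$-type \emph{abundant} in $\tau$ if it occurs at least $K$ times among the children. List the types of the remaining children, with multiplicity, as $\rho_1,\ldots,\rho_s$. The \emph{slots} and the \emph{free set} of $\tau$ are
\[
A_i=Z_{\rho_i}\quad(i\in[s]),\qquad F=\bigcup_{\rho\text{ abundant in }\tau}Z_\rho .
\]
A tree of $\Tr_{h+1}$ belongs to $Z_\tau$ if it has the root color of $\tau$ and there are $z_i\in A_i$, for $i\in[s]$, such that its children outside $F$ are, as a multiset, the $z_i$ that lie outside $F$.
\end{definition}

By induction, every tree of type $\tau$ belongs to $Z_\tau$.

\begin{definition}[Absorbing query]\label{def:absorbing}
Let $(d,K)$ be admissible for $Q$. We call $Q$ \emph{absorbing} if the following holds for all $0\le h<d$. Suppose that a vertex $v$ at depth $d-h-1$ in $a\in\Tr_d$ has at least $K$ children of $h$-type $\rho$, and let $z\in Z_\rho$. Then attaching $z$ as one more child of $v$ does not change $Q(a)$.
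\end{definition}

\begin{proposition}\label{prop:absorb}
Let $(d,K)$ be admissible for a query $Q$ that is decided by a tame GNN. Suppose that the embeddings are bounded, or that the combination functions are polynomial, or that the graphs are directed. Then $Q$ is absorbing.
\end{proposition}

Like \citet{basu}, \citet{khalife} and \citet{ktc}, we treat numbers of children as variables. In place of asymptotic error estimates we use an exact simulation. The new child $z$ has the same effect on the rest of the tree as a real linear combination of finitely many children of type $\rho$. The coefficients depend on the messages that $v$ sends back to its children, but they stay bounded. By o-minimality, there are integer multiplicities at which a bounded real perturbation cannot change the answer.

Call a subset of $\Tr_h$ \emph{closed} if it is the set where some capped formula of depth at most $h$ is true. For $C\subseteq\Tr_h$ and $a\in\Tr_{h+1}$, let $o_C(a)$ be the number of children of $a$ outside $C$. If $\psi$ is true exactly on $C$, then
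\begin{equation}\label{eq:outside}
o_C(a)\le k\quad\Longleftrightarrow\quad\lnot\Diamond^{k+1}_{k+1}\lnot\psi\text{ is true on }a.
\end{equation}

\begin{proposition}\label{prop:normal}
Let $(d,K)$ be admissible for $Q$, and let $Q$ be absorbing. On $\Tr_d$, the query $Q$ is a Boolean combination of color tests and conditions $o_C\le k$ with $C\subseteq\Tr_{d-1}$ closed. In particular, $Q$ is a CML query.
\end{proposition}

The main step is to show that envelopes are closed. Membership in an envelope is a matching problem, and Hall's conditions for it can be written with capped diamonds.

\section{Attaining the upper bound}\label{sec:lower}

Small errors accumulate when they are summed over many neighbors, so true and false have to be represented exactly. Unknown, however, may be represented by a whole range of numbers. We \emph{code} false by $0$, true by $1$, and unknown by any real number at least $2$. Conjunction is then the product, and negation is $e\mapsto(1-e)^2(1+e)$. The capped diamond is polynomial as well.

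\begin{lemma}\label{lem:gate}
Let $1\le j\le s$. There is a polynomial $\Phi\ge0$ on $\R^{s+1}$ with the following property. Let $e_1,\ldots,e_n$ code the values of $\psi$ on the children of a tree, and let $E_k$ be their $k$-th elementary symmetric polynomial. Then $\Phi(E_1,\ldots,E_{s+1})$ codes the value of $\Diamond^j_s\psi$ on that tree.
\end{lemma}

Newton's identities recover the $E_k$ from power sums, which sum aggregation provides. It remains to remove the parent's contribution in an undirected graph, and to keep the embeddings bounded. Appendix~\ref{app:lower} does both.

\begin{proposition}\label{prop:construct}
On undirected graphs, every CML query is expressed uniformly by a product-$\tanh$ GNN with bounded embeddings. It is also expressed uniformly by a GNN with any given polynomial activation of degree at least two.
\end{proposition}

For softplus we work with logarithms. As with the log-sum-exp networks of \citet{lse}, the network then evaluates rational expressions that contain no subtraction. A theorem of P\'olya puts the capped diamond in that form.

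\begin{proposition}\label{prop:softplus}
On directed graphs, every CML query is expressed uniformly by a GNN with activation $\Softplus$.
\end{proposition}

\section{Discussion and open questions}\label{sec:discussion}

For tame GNNs with bounded embeddings, failure of absorption is the only obstruction to expressing a GC2 query. A query outside CML cannot be obtained by adding iterations, changing to another tame activation or giving up the margin. For such a query and such networks one needs a non-uniform construction like that of \citet{ktc}. A query inside CML is expressed by one fixed smooth network on all graphs, provided that products are available.

Theorem~\ref{thm:main} characterizes a class of GNNs, and an individual activation in the class may be weaker. We have not determined the exact logic of $\tanh$ alone from modal depth three on. Unbounded activations such as GELU, used without normalization on undirected graphs, are not covered either, and Remark~\ref{rem:bounded} shows that unbounded embeddings can add power there. Our decision procedure comes with no useful complexity bound. Finally, the constructions use exact real arithmetic, and we make no claim that training finds them.

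\appendix

\section{Facts about Tame Functions}

\begin{lemma}\label{lem:identity}
A tame function $\R^q\to\R$ that vanishes on $\N_{\ge K}^q$ vanishes everywhere.
\end{lemma}
\begin{proof}
If $q=1$, the zero set is definable and infinite, so it contains an interval. By analyticity it is all of $\R$. For general $q$, apply this to one variable at a time.
\end{proof}

\begin{lemma}\label{lem:box}
Let $B\subseteq\R^k$ be definable and let $\Lambda>0$. For some $n\in\N^k$, the box $n+[-\Lambda,\Lambda]^k$ is contained in $B$ or disjoint from $B$.
\end{lemma}
\begin{proof}
By cell decomposition \citep[Chapter~3]{dries}, $\R^k$ has a finite cylindrical partition into cells, each contained in $B$ or disjoint from it. Choose the topmost cell in each coordinate in turn. This cell contains a set
\[
\{x:\ x_1>f_1,\ x_2>f_2(x_1),\ \ldots,\ x_k>f_k(x_1,\ldots,x_{k-1})\},
\]
where each $f_i$ is continuous on the set cut out by the preceding inequalities. Choose $n_1,\ldots,n_k$ in this order, with $n_i-\Lambda$ larger than the maximum of $f_i$ on $\prod_{j<i}[n_j-\Lambda,n_j+\Lambda]$.
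\end{proof}

The next lemma controls the feedback from a vertex to its children. Its use of Noetherianity is familiar from the theory of Bautin ideals \citep{yomdin}.

\begin{lemma}\label{lem:interpolation}
Let $g:\R^q\times\R^D\to\R^D$ be tame, $p^0\in\R^q$ and $Y\subseteq\R^D$. Suppose that $Y$ is compact or that $g$ is polynomial. Then there are $p^1,\ldots,p^k\in\N_{\ge K}^q$ and $\Lambda>0$ such that, for every $y\in Y$,
\[
g(p^0,y)=\sum_{j=1}^k c_j\,g(p^j,y)\quad\text{for some }c\in[-\Lambda,\Lambda]^k.
\]
\end{lemma}
\begin{proof}
If $g$ is polynomial, Lagrange interpolation on a large grid in $\N_{\ge K}^q$ gives coefficients that do not depend on $y$.

Suppose that $Y$ is compact, and fix $y^0\in Y$. The ring $\mathcal O$ of real analytic germs at $y^0$ is local and Noetherian; let $\mathfrak m$ be its maximal ideal. Let $M\subseteq\mathcal O^D$ be the submodule generated by the germs $g(p,\cdot)$ with $p\in\N_{\ge K}^q$.

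Fix $n\ge1$, and let $\lambda$ be an $\R$-linear functional on $\mathcal O^D$ that vanishes on $M+\mathfrak m^n\mathcal O^D$. Then $\lambda$ is a linear combination of partial derivatives of order less than $n$ at $y^0$, so $p\mapsto\lambda(g(p,\cdot))$ is tame. This function vanishes on $\N_{\ge K}^q$, and hence at $p^0$ by Lemma~\ref{lem:identity}. It follows that $g(p^0,\cdot)\in M+\mathfrak m^n\mathcal O^D$ for all $n$. Krull's intersection theorem, applied to the finitely generated module $\mathcal O^D/M$, states that the intersection of these submodules is $M$. Thus $g(p^0,\cdot)\in M$.

Near $y^0$ we therefore have the required identity, with finitely many points $p^j$ and analytic, hence locally bounded, coefficients $c_j(y)$. Cover $Y$ by finitely many such neighborhoods and take all the points $p^j$ that occur.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

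\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
The argument is standard. Mapping a walk to its endpoint preserves colors, and it is bijective on the neighborhood of every vertex of $U_d(v,G)$ of depth less than $d$. By induction on $t$, a vertex of depth at most $d-t$ agrees with its image on $\xi^t$ and on all GC2 formulas of modal depth $t$. Hence $Q(v,G)=Q(U_d(v,G))$.

On two trees of the same $d$-type, Duplicator wins the Ehrenfeucht--Fra\"iss\'e game with $K$ rounds. She maintains a type-preserving isomorphism between the unions of the paths from the roots to the chosen vertices. This is possible because each round uses at most one new child of any vertex. So $Q$ agrees on the two trees.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:absorb}}

Fix a tame GNN with $T$ iterations, and let $D=D_0+\cdots+D_{T-1}$. A \emph{weighted tree} carries a real weight $\omega(w)$ on each vertex $w$ other than the root. We run the GNN on it by the rule
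\[
\xi^{t+1}(u)=\comb_t\Big(\xi^t(u),\ \xi^t(\text{parent of }u)+\sum_{w\text{ child of }u}\omega(w)\,\xi^t(w)\Big).
\]
At the root, the parent term is replaced by the block $y_t$ of an \emph{input} $y=(y_0,\ldots,y_{T-1})\in\R^D$, which is $0$ unless specified. In the directed setting, parent terms and inputs are omitted.

The \emph{trajectory} of $u$ is $(\xi^0(u),\ldots,\xi^{T-1}(u))\in\R^D$. We write $R(z,y)$ for the trajectory of the root of $z$ under the input $y$. All embeddings are tame functions of the weights and the input. A weight $n\in\N$ has the same effect as $n$ copies of the subtree, so we identify a tree with weights in $\N$ with the ordinary tree obtained by making these copies.

\begin{lemma}\label{lem:replace}
Suppose that in some run a vertex $v$ has trajectory $y$ and has children $z_i$ with weights $\omega_i$. Replace these children by weighted trees $z'_j$ with weights $\omega'_j$, where
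\[
\sum_j\omega'_jR(z'_j,y)=\sum_i\omega_iR(z_i,y)
\]
for this particular $y$. Then $\xi^0,\ldots,\xi^T$ are unchanged at $v$ and at all vertices that are not descendants of $v$.
\end{lemma}
\begin{proof}
Keep those embeddings, and give each $z'_j$ its run with input $y$. All update equations are then satisfied, and they determine the run uniquely.
\end{proof}

\begin{lemma}\label{lem:pattern}
Let $\tau$ be an $h$-type and $z\in Z_\tau$. There is a weighted tree $P(p)$ of height at most $h$, whose weights are $1$ or variables $p_1,\ldots,p_q$, and a point $p^0\in\Z^q$ such that:
\begin{enumerate}[label=(\roman*)]
\item $P(p)$ has type $\tau$ for every $p\in\N_{\ge K}^q$;
\item $R(P(p^0),y)=R(z,y)$ for every $y\in\R^D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$. For $h=0$ take $P=z$. Otherwise, by Definition~\ref{def:envelope}, the multiset of children of $z$ can be written as a formal sum
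\[
\sum_{i=1}^s z_i+\sum_j c_j\,b_j .
\]
Here $z_i\in Z_{\rho_i}$, each $b_j$ lies in the envelope of an abundant type $\rho'_j$, and the $c_j$ are integers, possibly negative. By adding terms with $c_j=0$, we may assume that every abundant type occurs among the $\rho'_j$.

Apply the induction hypothesis to the pairs $(\rho_i,z_i)$ and $(\rho'_j,b_j)$, using disjoint sets of variables. Attach the resulting trees to a root with the color of $\tau$. The tree for $z_i$ gets weight $1$. The tree for $b_j$ gets a new variable as its weight, and this variable has the value $c_j$ in $p^0$.

When all variables are in $\N_{\ge K}$, each abundant type occurs at least $K$ times and the other children have types $\rho_1,\ldots,\rho_s$. This gives (i). Lemma~\ref{lem:replace}, applied at the root, gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:absorb}]
Let $a,v,\rho,z$ be as in Definition~\ref{def:absorbing}, and write $a+z$ for the tree with $z$ attached to $v$. Take $P$ and $p^0$ from Lemma~\ref{lem:pattern} for $\rho$ and $z$, and put $g(p,y)=R(P(p),y)$.

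We apply Lemma~\ref{lem:interpolation} to $g$. With bounded embeddings, let $Y$ be a compact set that contains all trajectories in all ordinary graphs. In the polynomial case, let $Y=\R^D$. In the directed case $g$ does not depend on $y$, so $Y=\{0\}$ suffices. In each case we obtain $\Lambda$ and ordinary trees $z_j=P(p^j)$ of type $\rho$, for $j\in[k]$, such that every trajectory $y$ in an ordinary graph satisfies
\begin{equation}\label{eq:span}
R(z,y)=\sum_{j=1}^kc_jR(z_j,y)\quad\text{for some }c\in[-\Lambda,\Lambda]^k.
\end{equation}

For $x\in\R^k$, let $a(x)$ be obtained from $a$ by attaching each $z_j$ to $v$ with weight $x_j$. Let $B$ be the set of $x$ for which the output at the root of $a(x)$ lies in the accepting set. This set is definable. Choose $n\in\N^k$ for $B$ and $\Lambda$ by Lemma~\ref{lem:box}.

Let $y$ be the trajectory of $v$ in the ordinary tree $a(n)+z$, and take $c$ from \eqref{eq:span}. By Lemma~\ref{lem:replace}, the roots of $a(n)+z$ and $a(n+c)$ have the same output. Therefore
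\[
Q(a(n)+z)=1\iff n+c\in B\iff n\in B\iff Q(a(n))=1 .
\]
Since $v$ already has $K$ children of type $\rho$, attaching copies of the $z_j$ does not change the $d$-type of $a$ or of $a+z$. Hence $Q(a+z)=Q(a(n)+z)=Q(a(n))=Q(a)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:normal}}

Finite unions and intersections of closed sets are closed. Besides Hall's marriage theorem we use the theorem of \citet{md}: if a bipartite graph has a matching covering a set $X$ on one side and a matching covering a set $X'$ on the other side, then it has a matching covering $X\cup X'$.

\begin{lemma}\label{lem:closed}
For every $h\ge0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $U$ and $U'$ are unions of envelopes of $h$-types and $U\cap U'=\emptyset$, then some capped formula of depth at most $h$ is true on $U$ and false on $U'$.
\item The envelope of every $h$-type is closed.
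\end{enumerate}
\end{lemma}
\begin{proof}
For $h=0$, color tests suffice. Assume both statements for $h$. We prove them for $h+1$.

(i) It is enough to separate two envelopes. Indeed, if $\theta_{ij}$ is true on the $i$-th envelope in $U$ and false on the $j$-th envelope in $U'$, then $\bigvee_i\bigwedge_j\theta_{ij}$ separates $U$ from $U'$. So let $Z_\tau\cap Z_{\tau'}=\emptyset$. We may assume that the root colors agree. Let $\tau$ have slots $A_1,\ldots,A_s$ and free set $F$, and let $\tau'$ have slots $A'_1,\ldots,A'_{s'}$ and free set $F'$. Form the bipartite graph that joins $i$ to $j$ when $A_i\cap A'_j\ne\emptyset$. Call a slot on either side \emph{forced} if it is disjoint from $F\cup F'$.

Suppose that some matching covers all forced slots. For each matched pair choose $z_i=z'_j\in A_i\cap A'_j$. In each unmatched slot choose an element $z_i$ or $z'_j$ of $F\cup F'$. The multisets $(z_i)$ and $(z'_j)$ then agree outside $F\cup F'$. Consider the tree with the common root color whose children are the $z_i$ outside $F$ together with the $z'_j$ in $F\setminus F'$. Its children outside $F$ are the $z_i$ outside $F$, and its children outside $F'$ are the $z'_j$ outside $F'$. It lies in both envelopes, a contradiction.

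By the Mendelsohn--Dulmage theorem, the forced slots of one side cannot be covered. Exchanging the sides only negates the desired formula, so assume it is the side of $\tau$. Hall's theorem gives a set $I\subseteq[s]$ of forced slots whose set of neighbors $J\subseteq[s']$ satisfies $|J|<|I|$. By induction, some $\theta$ is true on $\bigcup_{i\in I}A_i$ and false on $F\cup F'\cup\bigcup_{j\notin J}A'_j$.

A tree in $Z_\tau$ has at least $|I|$ children where $\theta$ is true, and at most $s$ children outside $F$. A tree in $Z_{\tau'}$ has at most $|J|$ children where $\theta$ is non-false. Thus $\Diamond^{|I|}_s\theta$ is true on $Z_\tau$ and false on $Z_{\tau'}$.

(ii) Let $a\in\Tr_{h+1}$ have the root color of $\tau$. Join each child of $a$ outside $F$ to the slots that contain it. Then $a\in Z_\tau$ if and only if some matching covers all these children and all slots disjoint from $F$, since an unmatched slot must be filled by an element of $F$. Put $A_I=\bigcup_{i\in I}A_i$. By the two matching theorems, such a matching exists if and only if:
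\begin{enumerate}[label=(\arabic*)]
\item for every $I\subseteq[s]$, at most $|I|$ children lie outside $F\cup A_{[s]\setminus I}$;
\item for every non-empty $I\subseteq[s]$ with $A_I\cap F=\emptyset$, at least $|I|$ children lie in $A_I$.
\end{enumerate}
The conditions in (1) are closed by induction and \eqref{eq:outside}. For $I$ as in (2), induction gives a formula $\alpha$ that is true exactly on $A_I$, and a formula $\theta$ that is true on $A_I$ and false on $F$. So $\alpha\land\theta$ is true exactly on $A_I$ and is false on $F$. Under (1) at most $s$ children lie outside $F$, and then the condition for $I$ holds exactly when $\Diamond^{|I|}_s(\alpha\land\theta)$ is true. Hence $Z_\tau$ is a finite intersection of closed sets.
\end{proof}

This proof is effective. Given two types, it recursively produces either a common element of their envelopes or a separating formula. It also produces a formula for each envelope, so membership in envelopes is decidable.

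\begin{proof}[Proof of Proposition~\ref{prop:normal}]
For $h\le d$ and $a,a'\in\Tr_h$, write $a\approx_ha'$ if replacing a subtree $a$ at depth $d-h$ by $a'$ never changes the value of $Q$ on a tree of $\Tr_d$. This is an equivalence relation. Trees of the same $h$-type are equivalent, so there are finitely many classes. We show by induction that each class is a Boolean combination of closed sets, of the stated form when $h\ge1$. The case $h=d$ is the proposition, and for $h=0$ the classes are sets of colors.

Assume the claim for some $h<d$. Choose a finite family $\mathcal L$ of closed subsets of $\Tr_h$ that is stable under union and intersection, contains $\emptyset$, $\Tr_h$ and all envelopes of $h$-types, and has every $\approx_h$-class as a Boolean combination of its members. Lemma~\ref{lem:closed} makes this possible. Let $r$ be the number of $h$-types. It suffices to show that $a\approx_{h+1}a'$ whenever $a,a'\in\Tr_{h+1}$ have the same root color and
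\begin{equation}\label{eq:profile}
\min\{o_C(a),\,2rK+1\}=\min\{o_C(a'),\,2rK+1\}\quad\text{for all }C\in\mathcal L .
\end{equation}

Let $F,F'\in\mathcal L$ be the free sets of the types of $a$ and $a'$. A child of $a$ outside $F$ has a non-abundant type, so $o_F(a)\le rK$. Likewise $o_{F'}(a')\le rK$. By \eqref{eq:profile}, both bounds hold for both trees. Each tree therefore has at most $2rK$ children outside $X=F\cap F'$.

For $C\in\mathcal L$, the number of children in $C\setminus X$ is $o_X-o_{X\cup C}$. Both terms are at most $2rK$, so this number is the same for $a$ and $a'$. The indicator function of a $\approx_h$-class is a linear combination of indicator functions of members of $\mathcal L$. Consequently the children of $a$ and $a'$ outside $X$ can be paired into $\approx_h$-equivalent pairs.

Add to $a$ the children of $a'$ that lie in $X$, and call the result $b$. Each added child lies in $F$, hence in the envelope of a type abundant in $a$. Since $Q$ is absorbing, $b\approx_{h+1}a$. Symmetrically, adding to $a'$ the children of $a$ that lie in $X\subseteq F'$ gives a tree $b'\approx_{h+1}a'$. Now $b$ and $b'$ have the same children in $X$ and equivalent children outside $X$. Replacing the latter one at a time gives $b\approx_{h+1}b'$.
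\end{proof}

\section{Proofs for Section~\ref{sec:lower} and of the Characterizations}\label{app:lower}

\subsection{Polynomial and product-tanh GNNs}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Put $E_0=1$. Define affine functions $c_i$ of $E_1,\ldots,E_s$ by $\sum_{k\le s}E_kX^k=\sum_{i\le s}c_i(1+X)^i$, and let
\[
\Phi=\Big(1-\sum_{i<j}c_i\Big)^2+2E_j^2\Big(E_{s+1}^2+\sum_{i<j}c_i^2\Big).
\]
Let $m$ be the number of non-zero codes. Then $E_k=0$ for $k>m$ and $E_k\ge1$ for $k\le m$. If $m\le s$, the polynomial $\sum_{k\le s}E_kX^k$ equals $p(X)=\prod_w(1+e_wX)$.

If the diamond is false, then $m<j$. So $E_j=0$ and $\sum_{i<j}c_i=p(0)=1$, which gives $\Phi=0$. If it is true, then $E_{s+1}=0$ and $(1+X)^j$ divides $p$, which gives $\Phi=1$. If it is unknown, then $E_j\ge1$ and there are two cases. Either $m>s$, and $E_{s+1}\ge1$. Or $m\le s$ and exactly $i<j$ codes equal $1$, and then $|c_i|=\prod_{e_w\ge2}(e_w-1)\ge1$. In both cases $\Phi\ge2$.
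\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:construct}]
Finite differences of a polynomial $\sigma$ of degree at least two yield $x$ and $x^2$, hence also $xy$, with one hidden layer. So every polynomial map is a neural network with activation $\sigma$. We may therefore work with two classes: GNNs with polynomial combination functions, and product-$\tanh$ GNNs with bounded embeddings.

A \emph{feature} is a real function of $(u,G)$ computed by a GNN of the class under consideration. Both classes allow copying coordinates and running GNNs in parallel. The features thus form an $\R$-algebra that contains the color indicators. An \emph{aggregate} is a polynomial in features $f(u)$ and in sums $\sum_{w\in N(u)}f(w)$ of features. In the polynomial class every aggregate is a feature. In the other class, an expression built from aggregates by sums, products and $\tanh$ is a feature as soon as it is bounded over all graphs.

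An \emph{edge feature} is a finite sum $e(u,v)=\sum_if_i(u)g_i(v)$, where $f_i,g_i$ are features and $u,v$ are adjacent. Edge features form an algebra that is stable under exchanging $u$ and $v$. For each edge feature $e$, the sum $\sum_{w\in N(u)}e(w,u)$ is an aggregate.

Let $U(u\setminus v)$ be the unravelling at $u$, taken to a sufficient depth, with the branch through the neighbor $v$ removed. Up to truncation, its children are the trees $U(w\setminus u)$ for $w\in N(u)\setminus\{v\}$. By induction on a capped formula $\psi$, we construct a feature $f_\psi(u)$ that codes its value at $u$, and an edge feature $e_\psi(u,v)$ that codes its value on $U(u\setminus v)$. Atoms are immediate, and $\land$ and $\lnot$ are given by the polynomials in Section~\ref{sec:lower}.

Consider $\chi=\Diamond^j_s\psi$. Define $E_k(u)$ by
\[
\prod_{w\in N(u)}\big(1+e_\psi(w,u)X\big)=\sum_kE_k(u)X^k .
\]
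By Newton's identities, $E_k(u)$ is a fixed polynomial in the sums $\sum_we_\psi(w,u)^i$ with $1\le i\le k$. It is therefore an aggregate. Dividing out the factor of $v$ shows that the coefficients for $U(u\setminus v)$ are
\[
E_k(u\setminus v)=\sum_{i=0}^k\big(-e_\psi(v,u)\big)^iE_{k-i}(u).
\]
In the polynomial class, Lemma~\ref{lem:gate} lets us take
\begin{equation}\label{eq:codes}
f_\chi(u)=\Phi\big(E_1(u),\ldots,E_{s+1}(u)\big),\qquad e_\chi(u,v)=\Phi\big(E_1(u\setminus v),\ldots,E_{s+1}(u\setminus v)\big).
\end{equation}

In the product-$\tanh$ class, put $\kappa(u)=\tanh E_{s+2}(u)$ and $\widetilde E_k(u)=(1-\kappa(u))E_k(u)$. Let $m$ be the number of $w\in N(u)$ with $e_\psi(w,u)\ne0$, and let $B$ be a bound on $e_\psi$ over all graphs. Then $0\le E_k(u)\le(Bm)^k$ for $k\ge1$, and $E_{s+2}(u)\ge\binom m{s+2}\ge m-s-1$. Since $1-\tanh x\le2e^{-2x}$, the $\widetilde E_k$ are bounded. So they are features, as is $\kappa$.

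In both expressions of \eqref{eq:codes}, replace every $E_k(u)$ with $1\le k\le s+1$ by $\widetilde E_k(u)$, including inside the formula for $E_k(u\setminus v)$, and then add $3\kappa(u)$. This yields a feature and an edge feature. If $m\le s+1$, then $\kappa(u)=0$ and the values are unchanged. If $m\ge s+2$, then $\chi$ is unknown both at $u$ and on $U(u\setminus v)$. In that case the new values are at least $3\tanh1>2$, because $\Phi\ge0$. This completes the induction.

A CML query $Q$ is a Boolean combination of statements ``$\psi$ is false''. Every Boolean function is a sum modulo two of conjunctions of its variables, the empty conjunction included. A conjunction of such statements says that a disjunction is false. So there are capped formulas $\theta_1,\ldots,\theta_k$ such that $Q$ holds exactly when an odd number of them are false. The feature
\[
\frac12\Big(1-\prod_{i=1}^k(2f_{\theta_i}-1)\Big)
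\]
is at least $1$ when $Q$ holds and at most $0$ otherwise.
\end{proof}

\subsection{Softplus GNNs}

We use the theorem of \citet{polya}: if a homogeneous polynomial is positive on $[0,\infty)^n\setminus\{0\}$, then its product with a large power of $x_1+\cdots+x_n$ has non-negative coefficients. We also use universal approximation \citep{leshno}: networks with a continuous non-polynomial activation approximate every continuous function uniformly on compact sets.

\begin{proof}[Proof of Proposition~\ref{prop:softplus}]
Call a positive function of $(v,G)$ \emph{available} if its logarithm is computed by a softplus GNN. We have
\[
x=\Softplus(x)-\Softplus(-x),\qquad\ln(e^x+e^y)=x+\Softplus(y-x).
\]
So available functions include the positive constants and are stable under sums, products, quotients and $f\mapsto\prod_{w\in N(v)}f(w)$. By P\'olya's theorem, a positive definite quadratic form in available functions is available.

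We now use a different code. For each capped formula $\psi$ we construct $\eta>0$ and a function $e_\psi$ such that $1+e_\psi$ is available, and $e_\psi$ is $0$ where $\psi$ is false, $1$ where it is true, and in $[\eta,1-\eta]$ where it is unknown. For atoms this is clear, since $\ln(1+e)=e\ln2$ for $e\in\{0,1\}$.

For $\Diamond^j_s\psi$, let $p(X)=\prod_{w\in N(v)}(1+e_\psi(w)X)$. Put $X_i=i/(s+1)$ and $P=(p(X_0),\ldots,p(X_{s+1}))$. The entries of $P$ are available because $1+eX=(1-X)+X(1+e)$. Define two subspaces of $\R^{s+2}$ by evaluating polynomials at the $X_i$:
\begin{itemize}[leftmargin=*]
\item $V_0$ comes from the polynomials of degree less than $j$;
\item $V_1$ comes from the multiples of $(1+X)^j$ of degree at most $s$.
\end{itemize}
Then $V_0\cap V_1=\{0\}$. If $\deg p>s$, then $p^{(s+1)}>0$ on $(0,\infty)$, and by Rolle's theorem no polynomial of degree at most $s$ agrees with $p$ at all the $X_i$. It follows that $P\in V_0$ exactly when the diamond is false, and $P\in V_1$ exactly when it is true.

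Let $\delta_i$ be the squared Euclidean distance to $V_i$, and set
\[
e=\frac{\delta_0(P)}{\delta_0(P)+\delta_1(P)},\qquad\text{so that}\qquad 1+e=\frac{2\delta_0(P)+\delta_1(P)}{\delta_0(P)+\delta_1(P)} .
\]
Both quadratic forms in the last quotient are positive definite, so $1+e$ is available. Moreover $e$ is $0$, $1$, or strictly between them, according to whether the diamond is false, true or unknown.

It remains to check the gap. For a fixed number $m$ of non-zero codes, the lists in $(\{1\}\cup[\eta,1-\eta])^m$ that make the diamond unknown form a compact set, and $e$ is continuous on it. As $m\to\infty$, the vector $P/p(1)$ tends uniformly to $(0,\ldots,0,1)$, which lies in neither $V_0$ nor $V_1$. Since $e$ is invariant under scaling $P$, its unknown values stay uniformly away from $0$ and $1$.

For $\psi\land\psi'$, apply the same construction with $j=s=2$ to the two codes $e_\psi(v),e_{\psi'}(v)$. For $\lnot\psi$, apply it with $j=s=1$ to the single code $e_\psi(v)$, and exchange $V_0$ and $V_1$.

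Finally, a CML query depends on finitely many capped formulas $\psi_i$. Because of the gaps, the vectors $(\ln(1+e_{\psi_i}))_i$ of its positive and negative instances lie in disjoint compact sets. By universal approximation, one more iteration separates them with a margin.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:directed} and Corollary~\ref{cor:examples}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:construct} shows that (a) implies (c) and (e). Clearly (c) implies (b), and (e) implies (d). By Lemma~\ref{lem:admissible} and Propositions~\ref{prop:absorb} and~\ref{prop:normal}, each of (b) and (d) implies (a).

Given a GC2 formula $Q$, compute an admissible pair $(d,K)$ by Lemma~\ref{lem:admissible}. By the propositions, $Q$ is a CML query if and only if it is absorbing, and in that case depth $d$ suffices. Run two searches in parallel. The first enumerates trees and looks for a violation of Definition~\ref{def:absorbing}. The second enumerates CML queries of depth at most $d$ and tests them for equivalence with $Q$. Each test is finite: both queries are first-order and depend only on $U_d$, so it suffices to check one tree of each $d$-type, with a threshold at least both quantifier ranks. Exactly one search terminates.
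\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Proposition~\ref{prop:softplus} shows that (a) implies (c), which implies (b). Lemma~\ref{lem:admissible} and Propositions~\ref{prop:absorb} and~\ref{prop:normal} show that (b) implies (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Take an admissible pair $(2,K)$ with $K>k$, and use a single color. Consider a root with $K$ children, each of which has $K$ children. The envelope of the type of the root's children contains every tree of $\Tr_1$ in that color. Attaching to the root one leaf, one child with $k-1$ children, or $k+1$ leaves changes the first, second or third query respectively. So none of them is absorbing, and Proposition~\ref{prop:absorb} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:tanh} and Corollary~\ref{cor:hierarchy}}

\subsection{Modal depth two}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}(i)]
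Necessity follows from Theorem~\ref{thm:main}. Conversely, let $Q$ be a CML query that has a GC2 formula of modal depth at most two. By Theorem~\ref{thm:main} and Propositions~\ref{prop:absorb} and~\ref{prop:normal} with $d=2$, it is a Boolean combination of color tests and conditions $o_C\le k$, with $C\subseteq\Tr_1$ closed.

By Definition~\ref{def:cml}, such a set $C$ is described by a finite disjunction of conjunctions of affine equations with integer coefficients. The unknowns are the color indicators of the root and the color counts of the children. Fix the color of $v$, and subtract its indicator vector from the counts at a neighbor $u$. The condition that the branch through $u$ belongs to $C$ then has the same form in $\xi^0(u)$ and $\sum_{w\in N(u)}\xi^0(w)$.

For a large $L$, put $b(x)=\Sigmoid(L(x-\frac12))+\Sigmoid(L(-x-\frac12))$ and $\gamma(x)=\Sigmoid(L(x-\frac32))$. Define
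\[
\beta(x)=b(x)-b(0),\qquad\mu(x,y)=\gamma(x+y)-\gamma(x)-\gamma(y)+\gamma(0).
\]
We have $\beta(0)=\mu(x,0)=\mu(0,y)=0$ exactly. As $L\to\infty$, $\beta\to1$ uniformly on $|x|\ge3/4$, and $\mu\to1$ uniformly on $[0.9,1.1]^2$.

Represent a satisfied condition by $0$ and a violated one by a number close to $1$. Then $\beta$ tests an integer equation, $\beta(x+y)$ is conjunction, $\mu$ is disjunction, and $\beta$ carries a value through a layer. So for any $\epsilon>0$, and for each possible color of $v$, the first iteration can compute a message at $u$ that is $0$ if the branch lies in $C$ and within $\epsilon$ of $1$ otherwise.

Take $\epsilon=1/(4k+4)$. The sum of the messages for the actual color of $v$ is at most $k+1/4$ if $o_C\le k$, and at least $k+3/4$ otherwise. In the second iteration, steep sigmoids evaluate these thresholds and the final Boolean combination, including the case distinction on the color of $v$, with arbitrarily small error.
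\end{proof}

\subsection{A CML query that tanh misses on directed graphs}

Let $\mathcal F_q$ be the smallest vector space of functions on $\R^q$ that contains the affine functions and is stable under $f\mapsto\tanh f$. The next lemma is a form of the identifiability results of \citet{fefferman} and \citet{vlacic}. We derive it from the theorem of \citet{ax}: if analytic functions $b_1,\ldots,b_r$ on $\R^q$ are linearly independent over $\mathbb Q$ modulo constants, then the field $\R(b_1,\ldots,b_r,e^{b_1},\ldots,e^{b_r})$ has transcendence degree over $\R$ at least $r$ plus the generic rank of the Jacobian of $(b_1,\ldots,b_r)$.

\begin{lemma}\label{lem:independent}
Let $f_1,\ldots,f_n\in\mathcal F_q$ be non-constant, with $f_i\ne\pm f_j$ for $i\ne j$. If $\sum_ic_i\tanh f_i$ is affine, then all $c_i$ are zero.
\end{lemma}
\begin{proof}
Consider the coordinates $x_1,\ldots,x_q$, the $f_i$, and all arguments of $\tanh$ in fixed expressions for the $f_i$. Modulo constants they generate a free abelian group of finite rank. Choose integer combinations $b_1,\ldots,b_r$ of them that represent a basis, and put $w_k=e^{2b_k}$.

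Each listed function $f$ satisfies $e^{2f}=\lambda w^\alpha$ with $\lambda>0$ and $\alpha\in\Z^r$. So $\tanh f=1-2/(1+\lambda w^\alpha)$ lies in $\R(w)$, and hence every $b_k$ lies in $\R(x,w)$. The Jacobian of $b$ has rank $q$. By Ax's theorem applied to $2b$, the $q+r$ functions $x,w$ are algebraically independent.

The assumed relation is thus a formal identity in $x$ and $w$. Substitute $x=0$ and $w_k=t^{\nu_k}$, where $\nu\in\Z^r$ is not orthogonal to any non-zero vector among the $\alpha_i$ and $\alpha_i\pm\alpha_j$. After changing the signs of some $f_i$ and $c_i$, we find that $\sum_ic_i/(1+\lambda_it^{k_i})$ is constant, where $k_i>0$ and the pairs $(\lambda_i,k_i)$ are distinct.

If some $c_i$ is non-zero, choose such an $i$ with $k_i$ maximal. The point $\lambda_i^{-1/k_i}e^{\pi\sqrt{-1}/k_i}$ is a pole of that term. It is not a pole of a term with a smaller exponent, because its argument is too small. It is not a pole of another term with the same exponent, because the modulus differs. This contradicts constancy.
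\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}(ii)]
Suppose that a $\tanh$ GNN decides the query, and consider directed trees in one color. The trajectory of a vertex is $\Gamma$ applied to the sum of the trajectories of its children, for a map $\Gamma:\R^D\to\R^D$ with coordinates in $\mathcal F_D$. A vertex whose children are $k$ leaves has trajectory $g(k)=\Gamma(k\,\Gamma(0))$. Put
\[
S(k_1,k_2,m)=g(k_1)+g(k_2)+m\,g(0),
\]
and let $W$ be the affine hull of $S(\R^3)$. It contains $S(0,0,-2)=0$ and $S(1,0,-1)=g(1)$, hence also $3g(1)$.

We claim that any $f\in\mathcal F_D$ with $f\circ S=0$ vanishes on $W$. We use induction on the nesting depth of $\tanh$ in $f$, the affine case being clear. On $W$, write $f=f_0+\sum_{i\ge1}c_i\tanh f_i$, where $f_0$ is affine and the other $f_i$ have smaller depth, are non-constant on $W$, and are distinct up to sign on $W$. By induction, the functions $f_i\circ S$ for $i\ge1$ are also non-constant and distinct up to sign. They are symmetric in $k_1$ and $k_2$.

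On the other hand, $f_0\circ S$ is an affine function plus a combination of terms $\tanh b$, where $b\in\mathcal F_3$ is non-constant and depends only on $k_1$ or only on $k_2$. No such $b$ is symmetric, so none equals $\pm f_i\circ S$. After merging the terms whose arguments $b$ agree up to sign, Lemma~\ref{lem:independent} gives $c_i=0$ for all $i$. Then $f=f_0$ on $W$, and the affine case proves the claim.

Let $\lambda$ be a linear functional that vanishes on $\Gamma(S(\N^3))$. By Lemma~\ref{lem:identity} we have $\lambda\circ\Gamma\circ S=0$, and the claim gives $\lambda(\Gamma(3g(1)))=0$. So $\Gamma(3g(1))$ is a linear combination of finitely many vectors of $\Gamma(S(\N^3))$.

The first vector is the trajectory of a tree $z$ with three non-leaf children. The others are trajectories of trees $z_1,\ldots,z_k$ with at most two non-leaf children. Thus \eqref{eq:span} holds. Let $a(n)$ be a root with $n_j$ copies of each $z_j$ as children. As in the proof of Proposition~\ref{prop:absorb}, Lemmas~\ref{lem:box} and~\ref{lem:replace} give $n\in\N^k$ such that the GNN returns the same answer on $a(n)$ and $a(n)+z$. But the query holds on the first tree and fails on the second.
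\end{proof}

\subsection{A query that tanh expresses and ReLU does not}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}(iii)]
For a vertex with $m$ neighbors, $r$ of them red, put $q=2^{-r}$. In five iterations a $\tanh$ GNN computes
\begin{align*}
f_1&=\Sigmoid(-r\ln2)+\Sigmoid(-2r\ln2),&f_2&=\tanh\textstyle\sum f_1,&f_3&=\tanh\big(\textstyle\sum f_2-1\big),\\
f_4&=\tanh\textstyle\sum f_3,&f_5&=\tanh\textstyle\sum f_4,
\end{align*}
where the sums run over neighbors. Call $v$ a \emph{center} if all its neighbors have degree one. At a center,
\[
f_5(v)=\tanh\big(m\tanh\tanh(m\alpha-1)\big),\qquad\alpha=\tanh\Big(\frac q{1+q}+\frac{q^2}{1+q^2}\Big)=q+O(q^3).
\]

If $m=2^r$, then $m\alpha-1=O(q^2)$, so $f_5(v)=O(q)$.

Suppose that $m\ne2^r$ and that $r$ is large, so that $m\ge r\ge1$. Then $|mq-1|\ge q$, and therefore
\[
|m\alpha-mq|\le O(q^2)\,(1+|mq-1|)\le\tfrac12|mq-1| .
\]
Moreover $m|mq-1|\ge1/2$. Indeed, for $m>2^r$ it is at least $mq$, and for $1\le m<2^r$ it is at least $1-q$ by concavity. Hence $|m\alpha-1|\ge1/(4m)$. Since $\tanh\tanh x\ge x/2$ on $[0,1/4]$, monotonicity gives $|f_5(v)|\ge\tanh(1/8)$.

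The GNN also computes $r$, $m$ and $\zeta=\sum_{u\in N(v)}\tanh(\deg u-1)$ as inputs to neurons, and passes them on through the later $\tanh$ layers. Note that $\zeta=0$ at centers and $\zeta\ge\tanh1$ elsewhere. After five iterations, $v$ holds $f_5(v)$ and the images of $r,m,\zeta$ under fixed bounded, continuous, strictly increasing functions.

The vectors of positive and of negative instances have disjoint closures. To see this, suppose that a sequence of each kind had the same limit. By the coordinate for $\zeta$, both sequences eventually consist of centers. If $r$ is bounded along the positive sequence, so is $m$, and eventually both sequences have the same pair $(r,m)$, which is impossible. Otherwise $r\to\infty$ along both, and the estimates for $f_5$ give a contradiction. By universal approximation, a sixth iteration separates the two compact closures with a margin.

Now suppose that a GNN with semialgebraic combination functions expresses $Q_{\exp}$ uniformly. Consider the weighted star with a blue root, a red leaf of weight $r$ and a blue leaf of weight $m-r$. The pairs $(m,r)\in\R^2$ for which the output at the root exceeds $1/2$ form a semialgebraic set. Its boundary lies in the zero set of a non-zero polynomial $P(m,r)$. For every $r\in\N$, the set contains $(2^r,r)$ but not $(2^r+1,r)$, so $P(\cdot,r)$ has a root that is at least $2^r$. For large $r$, however, the leading coefficient of $P(\cdot,r)$ is bounded away from zero, and Cauchy's bound shows that its roots grow at most polynomially in $r$. This is a contradiction.
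\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
On directed graphs, Theorems~\ref{thm:directed} and~\ref{thm:tanh}(ii) give the strict inclusion from $\tanh$ to softplus. In that setting the clauses of Definition~\ref{def:cml} translate directly into GC2, so ReLU GNNs express every CML query by Theorem~\ref{thm:barcelo}. The GC2 query ``no neighbor is a sink'' is not absorbing, by the tree used for Corollary~\ref{cor:examples}, so this inclusion is strict too. On undirected graphs, incomparability follows from Theorem~\ref{thm:barcelo}, Corollary~\ref{cor:examples} and Theorem~\ref{thm:tanh}(iii).
\end{proof}

\end{document}
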